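\documentclass{article}
\usepackage{amsfonts,amsmath}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{How Fast Can Noisy Prices Reveal the Pricing Kernel?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cumulative pricing kernel on a bounded interval is estimated from $N$ prices with Gaussian errors. The securities are selected in advance from a one-parameter family whose payoffs are uniformly Lipschitz in the parameter and uniformly bounded in variation. For non-increasing $r_N$, some such family allows worst-case $L^2$ risk $O(r_N)$ if and only if $\sum N^{-2}r_N^{-4}<\infty$. The best exponent is therefore $1/4$, while puts give at most $1/6$. The same test holds in $L^q$ for $1\le q<8/3$. For $q\ge 8/3$ the best exponent is $2/(3q)$.

\medskip
MSC (2020) 62G05, 62C20, 45Q05, 91G20
\end{abstract}

\section{Introduction}

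In a market without arbitrage, a security with payoff $F(x,\theta)$ costs
\begin{equation}
S_P(\theta)=\int F(x,\theta)\,dP(x),
\end{equation}
where $x$ is the future value of a factor, $\theta$ is a parameter such as the strike, and the non-decreasing function $P$ is the cumulative pricing kernel. Theorem 3 of Kargin (2003) says that constrained least squares recovers $P$ from noisy prices consistently in $L^2$. It asks only that the pricing operator be injective and that the payoffs be uniformly Lipschitz in $\theta$ and uniformly bounded in variation in $x$. It gives no rate. This paper finds exactly which worst-case rates are possible under these hypotheses, when the errors are Gaussian and the family of payoffs, the quoted parameters and the estimator are all chosen as favorably as possible.

One might expect puts to be the best family, since they span all other payoffs. They are not, and a rough count shows why. Divide the range of the factor into $k$ cells of mass $1/k$. Rearranging the mass of one cell moves a price by about $k^{-2}$. If the rearrangement preserves the mean, it affects only the $N/k$ puts with strikes in that cell, so it is visible only for $k\le N^{1/5}$. Now let every security hold a small butterfly spread in every cell, with signs that vary between securities. Then all $N$ prices are affected, and $k$ can be as large as $N^{1/4}$.

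A single family, however, has to serve all sample sizes, and so all values of $k$. These scales compete for one Lipschitz constant. The outcome is a series test: a non-increasing rate $r_N$ is attainable in $L^2$ if and only if
\begin{equation}
\sum_{N\ge1}\frac{1}{N^2r_N^4}<\infty. \label{test}
\end{equation}
For example, no family attains $(\log N/N)^{1/4}$, while for every $\epsilon>0$ some family attains $(\log^{1+\epsilon}N/N)^{1/4}$. The test governs every $L^q$ norm with $1\le q<8/3$, and in $L^1$ the rate is attained by constrained least squares itself. For $q>8/3$ the test is no longer sufficient, because locating a sharp peak of the kernel becomes the harder task.

Earlier work mostly takes the securities as given. Ross (1976) and Breeden and Litzenberger (1978) showed that exact option prices determine state prices, and A\"{\i}t-Sahalia and Duarte (2003) developed shape-constrained estimators for noisy prices. Lim and Zhang (2026) obtain sharp Wasserstein rates for noisy basket calls. They also have a lower bound for arbitrary payoffs, but it concerns exact quotes and does not measure the effect of noise. Donoho (1995) and del \'Alamo and Munk (2019) study functions of bounded variation observed through a fixed operator with a wavelet--vaguelette decomposition. For integration, which is the operator of put prices, the exponent in the latter paper is $\min\{1/5,1/(3q)\}$. We show that the best family has exponent $\min\{1/4,2/(3q)\}$, which is larger for every finite $q$.

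The closest predecessor in spirit is the paper of Ajjanagadde, Thrampoulidis, Yedidia and Wornell (2018) on coded apertures. They optimize a bounded convolution mask for linear estimation, given the noise level and the covariance of the signal. Their lower bound comes from Parseval's identity, and their construction from Nazarov's (1997) extension of the theorem of de Leeuw, Kahane and Katznelson (1977). We meet the same phenomenon, that a bound on the supremum costs no more than a bound on a sum of squares. In our problem the operator need not be a convolution, the risk is a worst case over monotone functions, and one operator must work at all noise levels. Among the other ideas we use, the gain from measuring many unknowns together with varying signs is that of weighing designs (Hotelling 1944). The lower bound is a statistical relative of the classical singular value estimates for smooth kernels (Smithies 1937), and the estimator is a variant of the Dantzig selector (Cand\`es and Tao 2007).

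Section 2 states the results and Section 3 proves the lower bounds. Section 4 builds the securities. Section 5 shows that they attain the bounds, Section 6 treats least squares, and Section 7 concludes.

\section{Which rates are possible?}

Let $x$ and $\theta$ range over $[0,1]$. Let $\mathcal P$ be the set of distribution functions of non-negative measures on $[0,1]$ with mass at most $1$. Our lower bounds use only continuous members of $\mathcal P$, so it makes no difference whether the true kernel is assumed continuous.

Call a family $F$ \emph{admissible} if $F(1,\theta)=0$ and
\begin{equation}
|F(x,\theta)-F(x,\theta')|\le|\theta-\theta'|,\qquad \mathrm{Var}_{[0,1]}\,F(\cdot,\theta)\le1
\end{equation}
for all $x,\theta,\theta'$, where Var denotes total variation. Call it \emph{injective} if $S_P$ determines $P$ almost everywhere. Up to a choice of units, these are the hypotheses of Kargin's Theorem 3.\footnote{No result of that paper is used below. Its Theorem 1, on continuity of the inverse in the uniform norm, fails at the endpoint: the kernels $P(x)=x^m$ have norm $1$, while their put prices on $[0,1]$ are at most $1/(m+1)$.} The puts, $F(x,\theta)=(\theta-x)_+$, satisfy them.

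We observe $\theta_i$ and
\[
Y_i=S_P(\theta_i)+\varepsilon_i,\qquad i=1,\dots,N,
\]
where the $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$ is fixed. The \emph{design} $(\theta_i)$ may depend on $N$ and $F$. It may be random, but it is independent of the errors. Define
\[
R_{N,q}(F)=\inf_{\text{designs}}\ \inf_{\widehat P}\ \sup_{P\in\mathcal P}\ \mathbb E\|\widehat P-P\|_q .
\]
We write $\|\cdot\|_q$ for the norm of $L^q[0,1]$ and $|\cdot|_q$ for the $\ell^q$ norm of a vector. The positive constants $c$ and $C$ depend at most on $\sigma$ and $q$, and may change from line to line.

\begin{theorem}\label{main}
Let $1\le q<8/3$, and let $r_N$ be positive and non-increasing. An admissible family with $R_{N,q}(F)=O(r_N)$ exists if and only if (\ref{test}) holds. In that case one continuous injective admissible family, with the design $\theta_i=i/N$, serves for all $q<8/3$.
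\end{theorem}

The next theorem shows that the number $8/3$ cannot be increased.

\begin{theorem}\label{exponent}
Let $\nu(q)=\min\{1/4,\,2/(3q)\}$. Every admissible family satisfies $R_{N,q}(F)\ge cN^{-\nu(q)}$ for $1\le q\le\infty$. There is an injective admissible family with $R_{N,q}(F)\le CN^{-\nu(q)}(\log N)^8$ for all $1\le q<\infty$ and $N\ge2$.
\end{theorem}

In $L^1$, no special estimator is needed.

\begin{theorem}\label{ls}
Let $r_N$ be positive and non-increasing and satisfy (\ref{test}). For the family and design constructed in Theorem \ref{main}, any measurable minimizer $\widehat P$ of $\sum_i(Y_i-S_Q(\theta_i))^2$ over $Q\in\mathcal P$ satisfies $\sup_{P\in\mathcal P}\mathbb E\|\widehat P-P\|_1=O(r_N)$.
\end{theorem}

\section{No family beats the series test.}

Fix an admissible family and a design. Let $\mu$ be the average of the laws of $\theta_1,\dots,\theta_N$, and let $\|\cdot\|_\mu$ be the norm of $L^2(\mu)$. The Kullback--Leibler divergence between the laws of the data under $P$ and $Q$ is
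\begin{equation}
\frac{N}{2\sigma^2}\|S_P-S_Q\|_\mu^2. \label{kl}
\end{equation}
Let $\mathcal D_l$ be the set of dyadic subintervals of $[0,1]$ of length $2^{-l}$, and let $H_l$ be the orthogonal projection on the Haar functions of these intervals. Put
\[
b_j^2=\sum_{l\ge j}2^{-(l-j)/2}\int_0^1\|H_l\,\partial_\theta F(x,\cdot)\|_2^2\,dx .
\]
This number measures how much of its Lipschitz constant the family spends near the scale $2^{-j}$. It does not depend on the design. Since $|\partial_\theta F|\le1$, Bessel's inequality gives
\begin{equation}
\sum_{j\ge0}b_j^2\le4. \label{budget}
\end{equation}

\begin{lemma}\label{interp}
Let $k=2^j$. There is an interpolation operator $\Pi$, depending on $\mu$ and of rank at most $2k$, such that every Lipschitz function $f$ satisfies
\[
\|f-\Pi f\|_\mu^2\le 7k^{-2}\sum_{l\ge j}2^{-(l-j)/2}\|H_lf'\|_2^2 .
\]
\end{lemma}

\textbf{Proof:} Take as nodes the points $i/k$, $0\le i\le k$, and the quantiles of $\mu$ of orders $i/k$, $0<i<k$. Let $\Pi$ be piecewise linear interpolation at these nodes. Each open cell between consecutive nodes has $\mu$-measure at most $1/k$.

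Up to an affine function, $f$ is the uniformly convergent sum of the functions $f_l(\theta)=\int_0^\theta H_lf'$. For $l<j$ we have $\Pi f_l=f_l$. Every $f_l$ vanishes at the multiples of $2^{-l}$. Hence the difference of its values at two points of a closed cell $L$ is the integral of $f_l'$ over a subset of $L$ of length at most $2^{1-l}$. It follows that $|f_l-\Pi f_l|^2\le2^{1-l}\int_L|f_l'|^2$ on $L$. The error vanishes at the nodes, so
\[
\|f_l-\Pi f_l\|_\mu^2\le k^{-1}2^{1-l}\|H_lf'\|_2^2 .
\]
Sum the norms over $l\ge j$ and apply the Cauchy--Schwarz inequality, using $2\sum_{t\ge0}2^{-t/2}<7$. QED.

\begin{lemma}\label{fano}
There is $c_0=c_0(\sigma)>0$ such that $Nb_j^2\le16^j$ implies $R_{N,1}(F)\ge c_02^{-j}$.
\end{lemma}

\textbf{Proof:} Let $k=2^j$ and $m=4k$. Let $h_i$ equal $1$ on the left half of $[(i-1)/m,i/m]$, $-1$ on its right half, and $0$ elsewhere. For $\alpha\in[-1,1]^m$, let $P_\alpha$ have density $1+\sum\alpha_ih_i$. Then
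\begin{equation}
\|P_\alpha-P_{\alpha'}\|_1=|\alpha-\alpha'|_1/(4m^2). \label{dist}
\end{equation}
Put $g_i(\theta)=\int F(x,\theta)h_i(x)\,dx$. Choose a subspace $E\subset\mathbb R^m$ of dimension $2k$ on which $\Pi\sum\alpha_ig_i=0$. Our prior $\pi$ is the standard Gaussian measure of $E$, conditioned on the cube $[-1,1]^m$.

We use the inequality of \v{S}id\'ak (1967): for any centered Gaussian vector $(X_0,\dots,X_m)$,
\[
\Pr(|X_i|\le t_i,\ 0\le i\le m)\ge\Pr(|X_0|\le t_0)\Pr(|X_i|\le t_i,\ 1\le i\le m).
\]
It has two consequences. First, the cube has Gaussian measure at least $2^{-m}$, since each coordinate has variance at most $1$. Second, conditioning on the cube makes $|\langle\alpha,w\rangle|$ stochastically smaller, so $\mathbb E_\pi\langle\alpha,w\rangle^2\le|w|_2^2$ for all $w\in\mathbb R^m$.

The mutual information $\mathcal I$ between $\alpha$ and the data is at most the average divergence from the law of the data at $\alpha=0$. By (\ref{kl}), the Cauchy--Schwarz inequality and Lemma \ref{interp},
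\begin{align*}
\mathcal I&\le\frac N{2\sigma^2}\,\mathbb E_\pi\Big\|\sum_i\alpha_i(g_i-\Pi g_i)\Big\|_\mu^2
\le\frac N{2\sigma^2}\sum_i\|g_i-\Pi g_i\|_\mu^2\\
&\le\frac N{2\sigma^2m}\int_0^1\|F(x,\cdot)-\Pi F(x,\cdot)\|_\mu^2\,dx
\le\frac{7Nb_j^2}{8\sigma^2k^3}\le\frac k{\sigma^2}.
\end{align*}

Fix any function $Q$ and any $\delta>0$. By (\ref{dist}), the set of $\alpha$ in the cube with $\|P_\alpha-Q\|_1\le\delta/k$ has $\ell^1$ diameter at most $128\delta k$. Its squared Euclidean diameter is therefore at most $256\delta k$. A ball of radius $\varrho$ in $E$ has Gaussian measure at most $(\varrho^2/2)^k/k!$. So the set has $\pi$-measure at most $16^k(128\delta k)^k/k!\le(6000\delta)^k$.

Fano's inequality (Duchi and Wainwright 2013) says that if every fixed guess succeeds with prior probability at most $p<1$, then every estimator succeeds with probability at most $(\mathcal I+\log2)/\log(1/p)$. For a small $\delta=\delta(\sigma)$ this gives
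\[
\Pr\big(\|\widehat P-P_\alpha\|_1\le\delta/k\big)\le\frac{\sigma^{-2}+1}{\log(1/(6000\delta))}\le\frac12 .
\]
The risk is thus at least $\delta/(2k)$, whatever the design. QED.

\medskip
\textbf{Proof of necessity in Theorem \ref{main}:} Let $j(N)$ be the least $j\ge0$ with $Nb_j^2\le16^j$. If $j(N)=j\ge1$, then $N>16^{j-1}/b_{j-1}^2$. Since $\sum_{N>y}N^{-2}\le2/y$, Lemma \ref{fano} and (\ref{budget}) give
\begin{equation}
\sum_N\frac1{N^2R_{N,1}(F)^4}\le c_0^{-4}\sum_N\frac{16^{j(N)}}{N^2}
\le c_0^{-4}\Big(2+32\sum_{j\ge1}b_{j-1}^2\Big)\le130\,c_0^{-4}. \label{sum}
\end{equation}
It remains to note that $R_{N,q}\ge R_{N,1}$. QED.

\medskip
\textbf{Proof of the lower bound in Theorem \ref{exponent}:} The risk does not increase with $N$. So the tail of (\ref{sum}) starting at $N$ is at least $1/(NR_{N,1}^4)$, and $R_{N,q}\ge cN^{-1/4}$.

For the other exponent, let $n=\lceil N^{2/3}\rceil+1$. For $0\le i<n$, let $Q_i$ be the uniform distribution function on $[i/n,(i+1)/n]$. For $1\le i<n$, put
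\[
g_i(\theta)=S_{Q_i}(\theta)-S_{Q_{i-1}}(\theta)
=n\int_0^{1/n}\Big[F\big(\tfrac in+y,\theta\big)-F\big(\tfrac{i-1}n+y,\theta\big)\Big]dy .
\]
The variation bound gives $\sum_i|g_i(\theta)|\le1$. Hence some $i$ has $\|g_i\|_1+\int|g_i|\,d\mu\le4/n$. The function $g_i$ is $2$-Lipschitz and bounded by $1$, so $\|g_i\|_1\ge\|g_i\|_\infty^2/4$. Therefore $\|g_i\|_\infty\le4n^{-1/2}$ and $\|g_i\|_\mu^2\le16n^{-3/2}\le16/N$.

By (\ref{kl}), the divergence between the data under $Q_i$ and $Q_{i-1}$ is at most $8/\sigma^2$. On the other hand, $\|Q_i-Q_{i-1}\|_q\ge n^{-1/q}/2$. Le Cam's two-point bound gives $R_{N,q}\ge cN^{-2/(3q)}$. QED.

\medskip
For comparison, the same arguments recover the familiar limits for puts. There $\partial_\theta F(x,\cdot)$ has a single unit jump, so $b_j^2\le2^{1-j}$, and Lemma \ref{fano} gives $R_{N,q}\ge cN^{-1/5}$. Also, the put prices under $Q_i$ and $(Q_{i-1}+Q_{i+1})/2$ differ by at most $C/n$, and only on an interval of length $3/n$. For some $i$ this interval has $\mu$-measure at most $C/n$. Taking $n$ of order $N^{1/3}$ gives $R_{N,q}\ge cN^{-1/(3q)}$.

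\section{How are the securities built?}

For a dyadic interval $I$, let $\Lambda_I$ be the butterfly payoff that vanishes outside $I$, equals $1$ at its midpoint, and is affine on each half. Put
\[
v_*=\int(1-x)\,dP=\int_0^1P\,dx,\qquad v_I=\int\Lambda_I\,dP,\qquad v^l=(v_I)_{I\in\mathcal D_l}.
\]
Then $|v^l|_1\le1$. Integration by parts shows that $v_I$ is the mean of $P$ over the right half of $I$ minus its mean over the left half. Let $\chi_I$ equal $-1/2$ on the left half, $1/2$ on the right half, and $0$ elsewhere. The Haar expansion of $P$ is $v_*+\sum_Iv_I\chi_I$, and for every vector $w$
\begin{equation}
\Big\|\sum_{I\in\mathcal D_l}w_I\chi_I\Big\|_q\le2^{-l/q}|w|_q . \label{haar}
\end{equation}

Our family measures each vector $v^l$ in several ways, indexed by $u$. A larger $u$ gives fewer measurements, but more precise ones.

\begin{lemma}\label{family}
There are absolute constants $\kappa\in\mathbb N$ and $\gamma_*,\gamma_0>0$ with the following property. Let positive numbers $a_0,a_1,\dots$ satisfy
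\begin{equation}
\sum_la_l^2\le\frac1{16},\qquad a_j\le(1+|l-j|)\,a_l\quad\text{for all }j,l. \label{amp}
\end{equation}
Then there is a continuous injective admissible family such that, for all $P\in\mathcal P$,
\begin{equation}
S_P=\gamma_*v_*\phi_*+\sum_{0\le2u\le l}\gamma_{l,u}\sum_{J\in\mathcal D_{l-u+\kappa}}(A_{l,u}v^l)_J\,\phi_{l,u,J},
\qquad \gamma_{l,u}=\frac{\gamma_0\,a_l\,2^{-l+u/2}}{(u+1)^3}. \label{expansion}
\end{equation}
The functions $\phi_*$ and $\phi_{l,u,J}$ are orthonormal in $L^2[0,1]$. The matrices $A_{l,u}$ have columns of unit length, and $G_{l,u}=A_{l,u}^\top A_{l,u}$ satisfies:

(i) $G_{l,0}-\mathrm{Id}$ has operator norm at most $1/2$;

(ii) if $1\le s\le2^{l-2u}$ and $w,w'$ have at most $s$ non-zero coordinates each, then
\[
|\langle w',(G_{l,u}-\mathrm{Id})w\rangle|\le C\log(3\cdot2^l/s)\sqrt{s/2^{l-2u}}\ |w|_2|w'|_2 .
\]
\end{lemma}

To keep the payoffs Lipschitz, we will have to set some matrix entries to zero. The standard proof of the restricted isometry property (Baraniuk, Davenport, DeVore and Wakin 2008) allows this.

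\begin{lemma}\label{rip}
There is an absolute constant $K$ with the following property. Suppose that in column $i$ of a $d\times n$ array, $d_i\ge d/2$ cells are marked. Then there is a matrix $A$, with entries $\pm d_i^{-1/2}$ in the marked cells and zeros elsewhere, such that for every $1\le s\le n$ all $s\times s$ principal submatrices of $A^\top A-\mathrm{Id}$ have norm at most $K(\eta_s+\eta_s^2)$. Here $\eta_s^2=s\log(3n/s)/d$.
\end{lemma}

\textbf{Proof:} Choose the signs independently and uniformly. For a unit vector $w$, the coordinates of $Aw$ are independent and sub-Gaussian with variance proxy $2/d$, and $\mathbb E|Aw|_2^2=1$. Bernstein's inequality gives
\[
\Pr\big(\big||Aw|_2^2-1\big|>y\big)\le2\exp(-c\,d\min\{y,y^2\}).
\]
There are at most $(3n/s)^s$ supports of size $s$. The unit sphere of each has a $1/4$-net with at most $9^s$ points, and the norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net. Take $y=K(\eta_s+\eta_s^2)/2$ with $K\ge2$. The probability of failure is at most $\sum_s2\cdot9^s(3n/s)^{s(1-cK/2)}$, which is below $1$ for large $K$. QED.

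\medskip
\textbf{Proof of Lemma \ref{family}:} Fix $\kappa$ with $K(2^{-\kappa/2}+2^{-\kappa})\le1/2$. Let $\psi$ vanish outside $[0,1]$ and interpolate linearly the values $0,\frac1{12},-\frac16,\frac1{12},0$ at the points $0,\frac14,\frac12,\frac34,1$. Then $|\psi'|\le1$, and $\psi$ is orthogonal to affine functions. For an interval $J$ with left endpoint $\theta_J$, put $\psi_J(\theta)=|J|\psi((\theta-\theta_J)/|J|)$.

If a dyadic interval $J'$ is at least two levels coarser than $J$, then $\psi_{J'}$ is affine on $J$. So, over levels of a given parity, the functions $\psi_J$ are orthogonal, and so are their derivatives.

\emph{The pieces.} Fix $u\ge0$ and $p\in\{0,1\}$, and call the intervals of $\mathcal D_u$ \emph{blocks}. Define
\begin{equation}
F_{u,p}(x,\theta)=\sum_{\substack{l\ge2u\\ l\equiv p\ (\mathrm{mod}\ 2)}}a_l\sum_{I\in\mathcal D_l}\ \sum_{J\in\mathcal D_{l-u+\kappa}}M_{JI}\,\Lambda_I(x)\,\psi_J(\theta), \label{piece}
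\end{equation}
where the numbers $M_{JI}\in[-1,1]$ are chosen by induction on $l$ as follows.

Let $X_l$ be the $\theta$-derivative of the sum of the terms with level below $l$. On each rectangle $I\times J$ of level $l$, it is affine in $x$ and constant in $\theta$, apart from the endpoints of $J$. Mark the cell $(J,I)$ if $I$ and $J$ lie in the same block and $|X_l|\le1/2$ on $I\times J$.

Let $B$ be the block containing $I$. For fixed $x$, the levels $l'<l$ contribute to $X_l$ functions that are orthogonal on $B$ and bounded by $a_{l'}$. Hence $\int_BX_l(x,\theta)^2d\theta\le|B|/16$, and $|X_l(x,\cdot)|>1/2$ on at most a quarter of $B$. Apply this at both endpoints of $I$. Since $X_l$ is affine between them, at least half of the $d=2^{l-2u+\kappa}$ cells $(J,I)$ with $J\subset B$ are marked.

Now apply Lemma \ref{rip} in each block, with $n=2^{l-u}$. Let $A_{l,u}$ be the resulting block diagonal matrix, and set $M_{JI}=\sqrt{d/2}\,(A_{l,u})_{JI}\in[-1,1]$. This completes the induction.

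Property (i) is the case $u=0$, $s=n$ of Lemma \ref{rip}. For (ii), apply the lemma in each block to the union of the supports of $w$ and $w'$. Since $y\log(3\cdot2^l/y)$ increases for $y\le2^l$, the relevant value of $\eta^2$ is at most $2s\log(3\cdot2^l/s)/2^{l-2u}$. The logarithm is at least $1$ and $s\le2^{l-2u}$, so (ii) follows.

\emph{The pieces are admissible.} The series (\ref{piece}) converges uniformly and vanishes on the boundary of the unit square. On a marked rectangle $|X_{l+2}|\le1/2+a_l\le3/4$, and on any other rectangle $X_{l+2}=X_l$. By induction, all partial sums are $1$-Lipschitz in $\theta$.

Now fix $\theta$ in a block $B$. The partial sums vanish for $x\notin B$. The $x$-derivatives of different levels are orthogonal, because the $\Lambda_I'$ are multiples of Haar functions. Since $|\Lambda_I'|\le2^{l+1}$ and $|\psi_J|\le2^{u-l}/6$, the derivative of level $l$ is bounded by $2^ua_l$. By the Cauchy--Schwarz inequality, each partial sum has variation at most $|B|\,2^u(\sum a_l^2)^{1/2}\le1$. Both bounds pass to the limit.

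\emph{Assembly.} Choose disjoint intervals $[\theta_{u,p},\theta_{u,p}+\ell_u]$ in $[0,1/2]$, of lengths $\ell_u=1/(8(u+1)^2)$. On them set
\[
F(x,\theta_{u,p}+\ell_u\theta)=\ell_uF_{u,p}(x,\theta).
\]
Set $F(x,\theta)=(1-x)\psi_{[1/2,1]}(\theta)$ for $\theta\ge1/2$, and $F=0$ elsewhere. This family is continuous and admissible.

Integrate term by term against $dP$ and normalize the rescaled functions $\psi_J$. This gives (\ref{expansion}) with $\gamma_{l,u}=a_l\sqrt{d/2}\,(\ell_u2^{u-l-\kappa})^{3/2}\|\psi\|_2$, which has the stated form. By (i), $S_P$ determines $v_*$ and every $v^l$, so the family is injective. QED.

\section{The lower bounds are attained.}

The next lemma is a converse of Lemma \ref{fano}.

\begin{lemma}\label{upper}
Take the family of Lemma \ref{family} and $\theta_i=i/N$. If $Na_j^2\ge16^j$, there is an estimator such that, for all $P\in\mathcal P$,
\[
\mathbb E\|\widehat P-P\|_q\le C2^{-j}\quad(1\le q<8/3),\qquad
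\mathbb E\|\widehat P-P\|_{8/3}\le C(j+1)^72^{-j}.
\]
\end{lemma}

\textbf{Proof:} Let $\widetilde Y$ be the step function equal to $Y_i$ on $((i-1)/N,i/N]$. The function $S_P$ is $1$-Lipschitz. So for any $f\in L^2$, the variable $\int f(\widetilde Y-S_P)$ is Gaussian, with absolute mean at most $\|f\|_2/N$ and standard deviation at most $\sigma\|f\|_2/\sqrt N$. In particular, $\widehat v_*=\gamma_*^{-1}\int\phi_*\widetilde Y$ estimates $v_*$ with expected error at most $CN^{-1/2}\le C2^{-j}$.

Fix a level $l=j+t$, and write $v=v^l$. For $u\ge1$, put $\Gamma_u=G_{l,u}$ and
\[
z^u_I=\gamma_{l,u}^{-1}\sum_J(A_{l,u})_{JI}\int\phi_{l,u,J}\,\widetilde Y .
\]
For $u=0$, put $\Gamma_0=\mathrm{Id}$ and use the same formula with $A_{l,0}G_{l,0}^{-1}$ in place of $A_{l,0}$. By (i), the columns of this matrix have length at most $\sqrt2$. In both cases (\ref{expansion}) shows that the coordinates of $z^u-\Gamma_uv$ are Gaussian, with absolute mean and standard deviation at most
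\begin{equation}
\frac C{\gamma_{l,u}\sqrt N}\le C(1+|t|)(u+1)^3\,2^{t-j-u/2}. \label{noise}
\end{equation}
Here we used (\ref{amp}) and $a_j\sqrt N\ge4^j$.

The estimator is $\widehat P=\widehat v_*+\sum_I\widehat v_I\chi_I$. We define its coefficients in three ranges of levels and bound the error of each level by (\ref{haar}). Throughout, $q\le8/3$.

\emph{Levels $l\le j$.} Take $\widehat v=z^0$. By (\ref{noise}), the total expected error is at most $C\sum_{t\le0}(1+|t|)2^{t-j}\le C2^{-j}$.

\emph{Levels $l>8j/3$.} Take $\widehat v=0$. Since $|v|_q\le1$, the total error is at most $\sum_{l>8j/3}2^{-l/q}\le C2^{-j}$.

\emph{Levels $j<l\le8j/3$.} Now $1\le t\le5j/3$. Put
\[
U=\lfloor4t/5\rfloor,\qquad s=2^{l-2U},\qquad\rho=t+8 .
\]
Then $1\le2^{j-3t/5}\le s\le4\cdot2^{j-3t/5}$. In particular $2U\le l$, so $z^u$ is defined for $0\le u\le U$. For these $u$, the bound (\ref{noise}) is at most $Ct^42^{(U-u)/2}/s$. Let $\widehat v$ minimize
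\[
\Phi(w)=\max_{0\le u\le U}2^{-(U-u)/2}\,|z^u-\Gamma_uw|_\rho\qquad\text{over }|w|_1\le1 .
\]
Put $W=1+s^{1-1/\rho}\Phi(v)$. Bounding the maximum by a sum, we get
\[
\mathbb E\,\Phi(v)^\rho\le(U+1)2^l\big(Ct^4\sqrt\rho/s\big)^\rho .
\]
Since $(U+1)2^l/s=(U+1)4^U\le8^\rho$, it follows that $\mathbb EW\le Ct^{9/2}$.

Let $e=\widehat v-v$, so that $|e|_1\le2$. Let $T$ index the $s$ coordinates of $e$ that are largest in absolute value. We use the normalized norms
\[
[w]_r=\Big(\frac1s\sum_{I\in T}|s\,w_I|^r\Big)^{1/r},
\]
which increase with $r$. For an integer $i\ge0$, take $u=\max\{U-i,0\}$ and split $e=e'+e''$ with $e'=\Gamma_ue$. We claim that, with an absolute constant $C_1\ge1$,
\begin{equation}
[e']_\rho\le2W2^{i/2},\qquad[e'']_2\le C_1t\,2^{-i}\big([e]_2+2\big). \label{split}
\end{equation}
The first inequality follows from $\Phi(\widehat v)\le\Phi(v)$. The second is trivial for $u=0$, when $e''=0$. For $u\ge1$, divide the coordinates of $e$, in decreasing order of absolute value, into groups $T=T_0,T_1,\dots$ of size $s$. Then $|e_{T_{h+1}}|_2\le|e_{T_h}|_1/\sqrt s$, so $\sum_{h\ge1}|e_{T_h}|_2\le2/\sqrt s$. Apply (ii) to each group, with $w'$ supported on $T$. Since $s/2^{l-2u}=4^{-i}$ and $2^l/s=4^U$, we obtain
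\[
|e''_T|_2\le C_1t\,2^{-i}\big(|e_T|_2+2/\sqrt s\big).
\]
Multiplying by $\sqrt s$ proves (\ref{split}).

First use (\ref{split}) with the least $i$ for which $C_1t2^{-i}\le1/2$. This gives $[e]_2\le CW\sqrt t$. Substituting back, we find that for a suitable $V=CWt^{3/2}$ and every $i\ge0$,
\[
[e']_8\le V2^{i/2},\qquad[e'']_2\le V2^{-i}.
\]
By Markov's inequality, the proportion of $I\in T$ with $s|e_I|>2^{i+1}V$ is at most $2\cdot2^{-4i}$. Summing over $i$ gives $[e]_3\le CV$, and so $|e_T|_q\le CVs^{1/q-1}$. Outside $T$ the coordinates are at most $2/s$ in absolute value, so their $\ell^q$ norm is at most $2s^{1/q-1}$.

Since $\mathbb EV\le Ct^6$, the expected error of level $l$ is at most
\[
2^{-l/q}\,\mathbb E|e|_q\le Ct^6\,2^{-(j+t)/q}\,2^{-(j-3t/5)(1-1/q)}
=C2^{-j}\,t^6\,2^{-t(8-3q)/(5q)} .
\]
The sum over $1\le t\le5j/3$ is at most $C2^{-j}$ if $q<8/3$, and at most $Cj^72^{-j}$ if $q=8/3$. QED.

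\medskip
\textbf{Proof of sufficiency in Theorem \ref{main}:} Replacing $r_N$ by $\min\{r_N,N^{-1/5}\}$ preserves (\ref{test}), so we may assume that $r_N\le1$ and $r_N\to0$. For $i\ge0$, let $N_i$ be the first $N$ with $r_N\le2^{-i}$, and put $\beta_i=16^i/N_i$. Then
\[
\sum_i\beta_i\le\sum_i16^i\sum_{N\ge N_i}N^{-2}\le2\sum_NN^{-2}r_N^{-4}<\infty .
\]
Define $a_l^2=\epsilon\sum_i\beta_i(1+|l-i|)^{-2}$. The first condition in (\ref{amp}) holds for small $\epsilon>0$. The second holds because $1+|l-i|\le(1+|l-j|)(1+|j-i|)$. Take the family of Lemma \ref{family}.

Fix an integer $h\ge0$ with $\epsilon16^h\ge(1+h)^2$. For large $N$, define $i$ by $2^{-i-1}<r_N\le2^{-i}$, and put $j=i-h\ge0$. Since $N\ge N_i$,
\begin{equation}
Na_j^2\ge\epsilon16^i(1+h)^{-2}\ge16^j,\qquad2^{-j}\le2^{h+1}r_N. \label{choice}
\end{equation}
Lemma \ref{upper} now gives risk $O(r_N)$. QED.

\medskip
\textbf{Proof of the upper bound in Theorem \ref{exponent}:} The numbers $a_l=1/(6(l+1))$ satisfy (\ref{amp}). For large $N$, the largest $j$ with $Na_j^2\ge16^j$ satisfies $j\le\log N$ and $2^{-j}\le CN^{-1/4}(\log N)^{1/2}$. Lemma \ref{upper} settles $q\le8/3$. For $q>8/3$, truncate the values of $\widehat P$ to $[0,1]$, which does not increase the error. Then $\|\widehat P-P\|_q\le\|\widehat P-P\|_{8/3}^{8/(3q)}$, and Jensen's inequality completes the proof. QED.

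\section{Least squares attains the rate in $L^1$.}

The least squares problem has a solution, because $F$ is continuous and $\mathcal P$ is weakly compact.

\medskip
\textbf{Proof of Theorem \ref{ls}:} By (\ref{choice}), it suffices to bound the risk by $C2^{-j}$ when $Na_j^2\ge16^j$. Let $\Delta=S_{\widehat P}-S_P$, and let $e_*$ and $e^l$ be the errors in $v_*$ and $v^l$. Then $|e^l|_1\le2$, and by (\ref{expansion}) and (i),
\begin{equation}
\gamma_*|e_*|\le\|\Delta\|_2,\qquad\gamma_{l,0}|e^l|_2\le\sqrt2\,\|\Delta\|_2. \label{inverse}
\end{equation}
Let $\widetilde\varepsilon$ be the step function built from the errors $\varepsilon_i$. Optimality of $\widehat P$ gives $\sum\Delta(\theta_i)^2\le2\sum\varepsilon_i\Delta(\theta_i)$. Since $\Delta$ is $2$-Lipschitz and bounded by $2$,
\begin{equation}
\|\Delta\|_2^2\le2\int\widetilde\varepsilon\Delta+C(1+\|\widetilde\varepsilon\|_1)/N. \label{basic}
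\end{equation}
Expand $\Delta$ by (\ref{expansion}), write $t=l-j$, and divide the terms into two groups.

The first group consists of $\phi_*$ and the pairs $(l,u)$ with $u\ge3t/2$. It includes all pairs with $l\le j$. A pair involves $2^{l-u+\kappa}$ functions, so the group involves at most $C2^j$. By the Cauchy--Schwarz inequality, it contributes at most $N^{-1/2}Z_0\|\Delta\|_2$ to $\int\widetilde\varepsilon\Delta$, where $\mathbb EZ_0^2\le C2^j$.

In the second group $t\ge1$ and $u<3t/2$. Hence
\[
\gamma_{l,u}\le Ct\,a_j2^{-j-t/4},\qquad\gamma_{l,u}\le2^t\gamma_{l,0}.
\]
The pair $(l,u)$ contributes $N^{-1/2}\gamma_{l,u}\langle\xi,e^l\rangle$, where the variables
\[
\xi_I=\sqrt N\sum_J(A_{l,u})_{JI}\int\widetilde\varepsilon\,\phi_{l,u,J}
\]
are centered Gaussian with variance at most $\sigma^2$. Put $\lambda=3\sigma\sqrt t$ and $Z_{l,u}^2=\sum_I(|\xi_I|-\lambda)_+^2$. Then
\[
\langle\xi,e^l\rangle\le2\lambda+Z_{l,u}|e^l|_2,\qquad
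\mathbb EZ_{l,u}^2\le C2^l\exp(-9t/2)\le C2^{j-5t}.
\]
Let $Z=Z_0+\sqrt2\sum2^tZ_{l,u}$, where the sum runs over the second group. Minkowski's inequality gives $\mathbb EZ^2\le C2^j$. Adding the two groups and using (\ref{inverse}), we get
\[
\int\widetilde\varepsilon\Delta\le N^{-1/2}\big(Ca_j2^{-j}+Z\|\Delta\|_2\big).
\]
Together with (\ref{basic}) and $N^{-1/2}\le a_j4^{-j}$, this yields
\[
\mathbb E\|\Delta\|_2^2\le C\big(2^j/N+N^{-1/2}a_j2^{-j}\big)\le Ca_j^28^{-j}.
\]
By (\ref{inverse}) and (\ref{amp}), $\mathbb E|e_*|\le C2^{-j}$ and $\mathbb E|e^l|_2\le C(1+|t|)2^{t-j/2}$. Finally, apply (\ref{haar}) with $q=2$ for $l\le j$ and with $q=1$ for $l>j$:
\[
\mathbb E\|\widehat P-P\|_1\le C2^{-j}+C\sum_{t\le0}(1+|t|)2^{t/2-j}+\sum_{l>j}2^{1-l}\le C2^{-j}.
\]
QED.

\section{Conclusion}

For Gaussian errors and designs chosen in advance, the series (\ref{test}) identifies all non-increasing worst-case rates that Lipschitz payoffs of bounded variation can deliver in $L^q$, $1\le q<8/3$. For $q\ge8/3$ the best exponent is $2/(3q)$. Suitable portfolios of butterflies improve on puts by a power of $N$ for every finite $q$.

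These portfolios are benchmarks and do not resemble traded contracts. We have not determined the logarithmic factors for $q\ge8/3$, nor whether least squares attains the rates of Theorem \ref{main} in $L^2$ as it does in $L^1$.

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

A\"{\i}t-Sahalia, Y. and J. Duarte (2003). Nonparametric option pricing under shape restrictions. \emph{J. Econometrics} 116, 9--47.

Ajjanagadde, G., C. Thrampoulidis, A. Yedidia and G. Wornell (2018). Near-optimal coded apertures for imaging via Nazarov's theorem. arXiv:1810.12871.

Baraniuk, R., M. Davenport, R. DeVore and M. Wakin (2008). A simple proof of the restricted isometry property for random matrices. \emph{Constr. Approx.} 28, 253--263.

Breeden, D. and R. Litzenberger (1978). Prices of state-contingent claims implicit in option prices. \emph{J. Business} 51, 621--651.

Cand\`es, E. and T. Tao (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. \emph{Ann. Statist.} 35, 2313--2351.

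de Leeuw, K., J.-P. Kahane and Y. Katznelson (1977). Sur les coefficients de Fourier des fonctions continues. \emph{C. R. Acad. Sci. Paris} 285, A1001--A1003.

del \'Alamo, M. and A. Munk (2019). Total variation multiscale estimators for linear inverse problems. arXiv:1905.08515.

Donoho, D. (1995). Nonlinear solution of linear inverse problems by wavelet--vaguelette decomposition. \emph{Appl. Comput. Harmon. Anal.} 2, 101--126.

Duchi, J. and M. Wainwright (2013). Distance-based and continuum Fano inequalities with applications to statistical estimation. arXiv:1311.2669.

Hotelling, H. (1944). Some improvements in weighing and other experimental techniques. \emph{Ann. Math. Statist.} 15, 297--306.

Kargin, V. (2003). Consistent estimation of pricing kernels from noisy price data. arXiv:math/0310223.

Lim, T. and Y. Zhang (2026). Random basket quotes: minimax distributional recovery and price estimation. arXiv:2611.41688.

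Nazarov, F. (1997). The Bang solution of the coefficient problem. \emph{Algebra i Analiz} 9(2), 272--287.

Ross, S. (1976). Options and efficiency. \emph{Quart. J. Econ.} 90, 75--89.

\v{S}id\'ak, Z. (1967). Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.} 62, 626--633.

Smithies, F. (1937). The eigen-values and singular values of integral equations. \emph{Proc. London Math. Soc.} 43, 255--279.

\endgroup
\end{document}
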